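# Raw Conditioning Is a Predetermined Summary: Sharp Simulation Budgets for Generative Bayes

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured summary statistics help Bayesian simulation-based inference (SBI) scale with the observation size $n$, but the theory supporting them compares upper bounds. We determine what can be learned without this structure. We study raw-data learners whose training is equivariant under rotations of the observation. These include fully connected networks of any size, trained by stochastic gradient descent from a Gaussian initialization on any posterior objective. For independent sub-Gaussian observations with Gaussian measurement noise, we prove that $N\le cn$ simulations give such a learner only $O(N/n)$ nats about the parameter beyond the sample mean and covariance. Raw conditioning therefore acts as a predetermined summary, and its error need not decrease with $n$. For regular simulators whose score is not quadratic, a raw-data learner can recover the posterior if and only if $N/n\to\infty$. A pooled summary needs only $N=n^\nu$, for any $\nu>0$. The main tool is a sharp bound on the dependence that a common random rotation creates between independent datasets.

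## 1 Introduction

In Bayesian simulation-based inference (SBI), a posterior learner is trained on $N$ simulated pairs $(\theta_i,X_i)$ and applied to an observed dataset $X=(x_1,\ldots,x_n)$. The learner can read $X$ through a structured summary, such as a DeepSets encoder (Zaheer et al., 2017), or treat it as one long input vector. The second choice appears safer because it discards nothing. Yet it often fails to follow the posterior as $n$ grows.

Zhai et al. (2026) document this failure for five SBI methods and develop a theory of joint summary and posterior learning. Their sufficient budgets are $N=n^\nu$ with an affine learned summary and $N=n^{\nu n}$ with raw data, for suitably large $\nu$. They stress that the raw-data budget is not shown to be necessary. This leaves three questions open. Is structure in the summary needed? What does a learner lose without it? At what budget does that learner catch up?

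We answer these questions for learners that have no preferred coordinate system for the observation. Until the budget is proportional to $n$, such a learner is asymptotically no better informed than one that receives only the sample mean and covariance. This holds regardless of its objective, capacity and training time. The loss disappears exactly when $N/n\to\infty$.

Existing budget guarantees in SBI concern the summary-based side of this comparison. Frazier et al. (2024) treat a specified summary, and Li and Tang (2026) obtain polynomial budgets for learned summaries. Rotation equivariance as a source of lower bounds is due to Ng (2004), and was developed by Li et al. (2021) and Abbe and Boix-Adserà (2022). Those works bound the error on prediction tasks. We identify the statistic to which the learner is reduced, for a general class of simulators. Refinetti et al. (2023) observed a related effect, in which networks early in training behave as if their inputs were Gaussian.

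The mathematical problem is close to independent component analysis (Comon, 1994). A number of samples linear in the dimension is needed to detect one hidden non-Gaussian direction (Székely et al., 2024) or to estimate a hidden basis (Auddy and Yuan, 2025). These results do not limit what can be computed from all $n$ directions together without locating any of them. That is the difficulty here, because a statistic such as the sample skewness is symmetric in the directions.

An equivariant learner sees the Gram matrix of the datasets. For log-concave entries, Bubeck and Ganguly (2018) show that its off-diagonal part is close in total variation to a Gaussian matrix when $N\ll n^{1/3}$, up to logarithms. That approximation fails for larger $N$, even with Gaussian data. We compare directly with the Gram matrix of Gaussian data and, under a measurement-noise assumption, reach $N\le cn$. Barbier et al. (2025) predicted a related universal phase in extensive-rank matrix factorization by methods of statistical physics.

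The paper makes three contributions.

- We prove that independent datasets remain nearly independent after a common random rotation. The mutual information between one dataset and $N\le cn$ others is $O(N/n)$, and this order is attained.
- We deduce that every raw-data learner pays the information loss of the sample mean and covariance, up to $O(N/n)$ nats. No regularity in the parameter is required.
- For regular simulators, we show that $N/n\to\infty$ is necessary and sufficient for raw-data posterior recovery. This separates raw conditioning from pooled summaries.

## 2 Raw and Summary-Based Learning

Let $\theta\in\mathbb R^d$, and write the observation as a matrix $X\in\mathbb R^{d_X\times n}$ with columns $x_t$. Except in Section 4.3, the columns are independent with common law $P_\theta$. The training set $\mathcal D=\{(\theta_i,X_i)\}_{i=1}^N$ and the evaluation pair $(\theta,X)$ are drawn independently from the prior and simulator.

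A learner is a measurable, possibly randomized map from $(\mathcal D,X)$ to a law $\widehat\pi(\cdot\mid X)$. Averaging over all randomness, we use the risks

$$
\begin{aligned}
R_p&=\mathbb E\,W_2^2\{\widehat\pi(\cdot\mid X),\pi(\cdot\mid X)\},\\
R_{\rm KL}&=\mathbb E\,\mathrm{KL}\{\pi(\cdot\mid X)\,\|\,\widehat\pi(\cdot\mid X)\},\\
R_{\rm TV}&=\mathbb E\,\mathrm{TV}\{\widehat\pi(\cdot\mid X),\pi(\cdot\mid X)\}.
\end{aligned}
$$

The first is the posterior risk of Zhai et al. (2026), and the second is the excess loss of neural posterior estimation.

### 2.1 Raw-Data Learners

Let $\mathcal O_n$ be the group of orthogonal $n\times n$ matrices with $O\mathbf 1=\mathbf 1$, and put $\mathcal DO=\{(\theta_i,X_iO)\}_{i=1}^N$. We call a learner a *raw-data learner* if, for every fixed $\mathcal D$, $X$ and $O\in\mathcal O_n$,

$$
\text{its outputs at }(\mathcal D,X)\text{ and }(\mathcal DO,XO)\text{ have the same distribution.}\tag{1}
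$$

This is a property of the training procedure. The fitted network need not have any symmetry.

Suppose that all networks read the observation only through dense layers $W\operatorname{vec}(X)$, each initialized with i.i.d. centered Gaussian entries. Rotating the data and counter-rotating $W$ leaves all activations and the law of the initialization unchanged. Gradient steps, momentum and weight decay commute with this operation, so (1) holds (Ng, 2004). The argument covers quantile potentials, generators and their critics, conditional densities and ratio classifiers. Methods based on Euclidean distances or inner products between datasets also satisfy (1). Coordinatewise optimizers such as Adam need not.

The orbit of one dataset under $\mathcal O_n$ is determined by

$$
T(X)=\Big(\bar x,\ \frac1n\sum_{t=1}^n(x_t-\bar x)(x_t-\bar x)^\top\Big).
$$

If $O'$ is an independent Haar element of $\mathcal O_n$, the scrambled observation $XO'$ therefore retains $T(X)$ and nothing else.

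### 2.2 A Pooled Summary

For comparison, we use a DeepSets-type learner based on the empirical characteristic function method of Feuerverger and McDunnough (1981). Fix a dense sequence $(\xi_j)$ of nonzero vectors in $\mathbb R^{d_X}$, distinct up to sign, and put $\phi(x)=(\cos\xi_j^\top x,\sin\xi_j^\top x)_{j\le J}$. Let the parameter space $\Theta$ be a box, and let $0<\nu\le1$.

**Algorithm 1 (Pooled summary with an affine generator).**

1. For each dataset, compute the sample mean $h(X)$ and sample covariance $\widehat\Omega(X)$ of the features $\phi(x_t)$.
2. Divide $\Theta$ into $\lceil n^{\nu/(4d)}\rceil^d$ congruent boxes. In each, regress $h(X_i)$ on a polynomial in $\theta_i$ of degree $\lceil2d/\nu\rceil$ by least squares. Call the fit $\widehat m$.
3. For the observed dataset, let $\widehat\theta$ minimize $\|\widehat\Omega^{-1/2}\{h(X)-\widehat m(\vartheta)\}\|$ to within $1/n$. Put $\widehat I=\nabla\widehat m(\widehat\theta)^\top\widehat\Omega^{-1}\nabla\widehat m(\widehat\theta)$.
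4. Draw $U\sim N(0,I_d)$ and return $\widehat\theta+(n\widehat I)^{-1/2}U$. If a required inverse does not exist, return a prior draw.

The generator is affine in the learned summary $(\widehat\theta,\widehat I^{-1/2})$. Step 1 uses the coordinates of the observation, so this learner does not satisfy (1).

## 3 Information Loss and Simulation Budgets

We first assume only that observations contain Gaussian measurement noise. For every $\theta$, let

$$
x_t=\mu_\theta+\Gamma_\theta(y_t+\varepsilon_t),\qquad
\varepsilon_t\sim N(0,I_{d_X}),\qquad
\mathbb E_\theta e^{\xi^\top y_t}\le e^{K^2\|\xi\|^2/2}\ \text{ for all }\xi.\tag{2}
$$

Here $\Gamma_\theta$ is invertible and $\varepsilon_t$ is independent of $y_t$. The law of $y_t$ may be discrete and may depend on $\theta$ in any measurable way. The signal-to-noise bound $K$ can be arbitrarily large. We write $I(\cdot\,;\cdot)$ for mutual information.

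**Theorem 1 (Near independence under a common rotation).** *Under (2), there are $c,C>0$, depending only on $K$ and $d_X$, with the following property. Let $1\le N\le cn$. Let $X_0,\ldots,X_N$ be independent datasets simulated at arbitrary fixed parameters, and let $O$ be an independent Haar element of $\mathcal O_n$. Then*

$$
I(X_0O;\ X_1O,\ldots,X_NO)\le C\,\frac Nn.\tag{3}
$$

*If $d_X=1$ and all datasets come from one law with nonzero skewness, the left side is at least $c'N/n$ for all large $n$, where $c'>0$ depends on that law.*

For $d_X=1$, the chain rule and data processing turn (3) into a statement about random matrices. The sample correlation matrix of $N\le cn$ independent variables satisfying (2) is within relative entropy $CN^2/n$ of its law for Gaussian variables. The consequence for posterior learning is as follows.

**Corollary 2 (Raw conditioning is a predetermined summary).** *Assume (2), $\mathbb E\|\theta\|^2<\infty$, $I(\theta;X)<\infty$ and $1\le N\le cn$. Every raw-data learner satisfies*

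$$
\mathrm{TV}\big[\operatorname{Law}\{\theta,\widehat\pi(\cdot\mid X)\},\ \operatorname{Law}\{\theta,\widehat\pi(\cdot\mid XO')\}\big]\le C\sqrt{N/n},\tag{4}
$$

$$
R_{\rm KL}\ge\mathbb E\,\mathrm{KL}\{\pi(\cdot\mid X)\,\|\,\pi(\cdot\mid T(X))\}-CN/n,\tag{5}
$$

*and, for every $r>0$,*

$$
R_p\ge\inf_g\mathbb E\min\{\|\theta-g(T(X))\|^2,r^2\}-\mathbb E\operatorname{tr}\operatorname{Cov}(\theta\mid X)-Cr^2\sqrt{N/n}.\tag{6}
$$

When $N=o(n)$, (4) says that the trained learner performs equally well on scrambled observations. The leading term in (5) is the information-loss gap of $T$. It is attained by the raw-data learner that returns $\pi(\cdot\mid T(X))$. Thus (5) determines the best raw-data risk to within $O(N/n)$.

We next find the budget at which this loss disappears. Call the simulator *regular* if the following conditions hold.

- The parameter space is a compact box, and the prior has a continuous positive density on it.
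- Each observation is a signal, bounded uniformly in $\theta$, plus independent $N(0,\sigma^2I)$ noise with fixed $\sigma>0$.
- The family $P_\theta$ is identifiable and differentiable in quadratic mean, with score $\dot\ell_\theta$ and nonsingular Fisher information $I_\theta$.
- The function $(\theta,\xi)\mapsto\mathbb E_\theta e^{i\xi^\top x}$ is infinitely differentiable on $\Theta\times\mathbb R^{d_X}$.

**Theorem 3 (Simulation budgets for posterior recovery).** *Let the simulator be regular, and let $n\to\infty$ with $N=N(n)$.*

*(a) Suppose that, for $\theta$ in a set of positive prior probability, some coordinate of $\dot\ell_\theta$ is not a polynomial of degree at most two in $x$. Then raw-data learners with $R_{\rm TV}\to0$ exist if and only if $N/n\to\infty$. This condition is also necessary for $nR_p\to0$.*

*(b) For every $0<\nu\le1$ and $N\ge n^\nu$, Algorithm 1 satisfies $\lim_{J\to\infty}\limsup_{n\to\infty}R_{\rm TV}=0$. Hence $R_{\rm TV}\to0$ when $J$ increases slowly enough.*

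Part (b) uses classical estimation ideas and supplies the other side of the separation. The lower bound in (a) holds even for learners that know the simulator and have unlimited computation. The learner attaining the raw-data budget uses a few moments of $P_\theta$ as known functions and solves a nonconvex problem. Appendix A proves Theorem 1 and Corollary 2, and Appendix B proves Theorem 3.

## 4 Examples

### 4.1 Gaussian Conjugate Model

For $x_t\sim N(\mu,\sigma^2)$, the statistic $T$ is sufficient and the leading term in (5) is zero. This benchmark, used by Zhai et al. (2026), is therefore an exceptional case in which equivariance causes no loss of information.

### 4.2 Jump Model

Let $\theta$ be uniform on $[1/4,3/4]$. Let $x_t=y_t+\sigma\varepsilon_t$, where $y_t$ equals each of $\pm\theta^{-1/2}$ with probability $\theta/2$ and is otherwise zero. The variance $v=1+\sigma^2$ does not depend on $\theta$, while the fourth cumulant is $\theta^{-1}-3$. The simulator is regular. Its score is nonzero and orthogonal to all quadratics, so Theorem 3 applies.

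The sum of two copies of $(x_t,x_t^2)$ has a density. The central limit theorem for these vectors therefore holds in total variation, by Prohorov's theorem (see Bally and Caramellino, 2016). The two coordinates are independent in the limit, and the first has a law free of $\theta$. Thus $T$ is asymptotically worth one observation

$$
Z\mid\theta\sim N(0,\ 2v^2+\theta^{-1}-3).
$$

The full posterior variance tends to zero. Taking $r=1$ in (6) gives, for $N=o(n)$,

$$
\lim_{n\to\infty}\ \inf_{\text{raw-data learners}}R_p=\mathbb E\operatorname{Var}(\theta\mid Z)>0,
$$

with the upper bound attained by a point mass at $\mathbb E(\theta\mid T)$. For instance, $n^{0.99}$ simulations do not let any raw-data learner estimate $\theta$ consistently, whereas $n^{0.01}$ simulations let a pooled summary recover the whole posterior.

### 4.3 State-Space Models

A linear budget is also needed for dependent observations. Let $d=d_X=1$, let the prior be uniform on an interval, and let $X=Y_\theta+\sigma\varepsilon$ with independent Gaussian white noise $\varepsilon$. Suppose the signals can be coupled so that, for all $\theta,\vartheta$ and unit vectors $w$,

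$$
\begin{gathered}
\mathbb E(Y_\theta w)^2\le K,\qquad
\mathbb E\{(Y_\theta-Y_\vartheta)w\}^2\le K|\theta-\vartheta|^2,\\
\mathbb E\big|\|Y_\theta\|^2-\|Y_\vartheta\|^2\big|\le K\sqrt n\,|\theta-\vartheta|.
\end{gathered}
$$

An example is a Gaussian autoregression with unit variance and coefficient $\theta\in[0,1/2]$, coupled through its innovations.

**Proposition 4.1 (The budget limits precision).** *Under these conditions, for $1\le N\le n/2-3$, every raw-data learner satisfies $R_p\ge c/N-\mathbb E\operatorname{Var}(\theta\mid X)$, with $c>0$ independent of $n$ and $N$.*

At a fixed budget, lengthening the series cannot remove the error. Appendix C gives the proof.

## 5 Discussion

Giving a learner the full observation does not ensure that it can use it. Below a linear budget, raw conditioning is limited to the sample mean and covariance. Pooling removes this limit because it tells the learner which coordinates are the individual observations.

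The results have limits. The experiments of Zhai et al. (2026) use Adam and budgets much larger than $n$, so our theorems do not explain their numerical gaps. Our upper bounds are in total variation and do not control the rare failures that matter for $nR_p$. Efficient raw-data algorithms may need a larger budget, as the computational gaps in independent component analysis suggest (Auddy and Yuan, 2025). It remains open whether Theorem 1 holds for smooth laws with no Gaussian component, or for uncorrelated but dependent series.

## Appendix A: Information Available to a Raw-Data Learner

The proof of Theorem 1 has three steps. A logarithmic Sobolev inequality reduces (3) to a conditional expectation of the score, as in entropic central limit theorems (Johnson and Barron, 2004). The measurement noise then lets us reveal the signals in all columns but one, leaving a rank-one model. Finally, we bound overlaps in that model. This last step adapts the conditioned second moment and leave-one-out methods used for spiked matrices (Perry et al., 2018; El Alaoui and Jordan, 2018). We present the steps in reverse order.

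### A.1 Normalization

Put $k=d_X$ and $p=(N+1)k$. Assume $p\le c_0n$ for a sufficiently small $c_0$. Constants depend only on $K$ and $k$. Unmarked norms are Euclidean or Frobenius norms.

Replace $X_j$ by $A_j=\sqrt2\,\Gamma_{\theta_j}^{-1}(X_j-\mu_{\theta_j}\mathbf 1^\top)$. This invertible map commutes with $\mathcal O_n$, so it preserves the mutual information in (3). Stack the blocks into $A\in\mathbb R^{p\times n}$. Moving half of the noise variance into the signal gives

$$
A=H+G,
$$

where $G$ is standard Gaussian and independent of $H$. The columns of $H$ are independent copies of $\eta=(\eta_0,\ldots,\eta_N)$. This vector has independent centered blocks, $\operatorname{Cov}(\eta)\succeq I$, and $\mathbb Ee^{\xi^\top\eta}\le e^{K_1^2\|\xi\|^2/2}$ with $K_1^2=2K^2+1$.

Let $a_j$ denote a generic column of $A_j$, with density $f_j$ and covariance $\Sigma_j$. Its density relative to the standard Gaussian law satisfies

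$$
c\le L_j(a)=\mathbb E\exp(\eta_j^\top a-\|\eta_j\|^2/2)\le e^{\|a\|^2/2},\tag{7}
$$

where the lower bound is Jensen's inequality. Define

$$
\psi_j(a)=\nabla\log L_j(a)=\mathbb E(\eta_j\mid a_j=a),\qquad
s(a)=\nabla\log f_0(a)+\Sigma_0^{-1}a.
$$

Since $s(a)=\psi_0(a)-a+\Sigma_0^{-1}a$, the variables $a_j$, $\psi_j(a_j)$ and $s(a_0)$ are centered and have bounded moments of every order. Moreover,

$$
\mathbb E\,s(a_0)a_0^\top=(\Sigma_0-I)-\Sigma_0+I=0.\tag{8}
$$

We use a standard concentration fact for the columns of $A$ and $H$. For fixed $\epsilon>0$ and small $c_0$, the sample mean and second-moment matrix of $n$ or $n-1$ columns are within $\epsilon$ of their expectations, in Euclidean and operator norm, with probability at least $1-Ce^{-cn}$ (Vershynin, 2018, Section 4.6).

### A.2 A rank-one model

Fix a subspace $\mathcal E\subset\mathbb R^n$ of dimension $m\ge3n/4$ and a vector $v\perp\mathcal E$ with $\lambda=\|v\|^2\le2/n$. Let $w$ be uniform on the unit sphere of $\mathcal E$, independently of $\eta$ and a standard Gaussian matrix $G$. Observe

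$$
Y=\eta u^\top+G,\qquad u=v+\sqrt{1-\lambda}\,w.\tag{9}
$$

Write $Y_j$ for the row blocks and $a_j=Y_ju$. The $a_j$ are independent of each other and of $u$, with densities $f_j$. Given $u$, the blocks $Y_j$ are independent, with densities $L_j(Y_ju)$ relative to the standard Gaussian law $\gamma$.

Given $Y$, draw $w'$ independently from the posterior of $w$, and define $u'$ and $a_j'$ accordingly. Put

$$
r=w^\top w',\qquad \rho=u^\top u'=\lambda+(1-\lambda)r,\qquad
q_l=\mathbb Er^l=\mathbb E\|\mathbb E(w^{\otimes l}\mid Y)\|^2.
$$

The last expression shows that $q_l\ge0$ and that revealing more information cannot decrease $q_l$.

**Claim A.1 (Absolute moments of the overlap).** *For every integer $l\ge1$, $\mathbb E|r|^l\le C_ln^{-l/2}$. The same bound holds if some row blocks are unobserved.*

*Proof.* It suffices to treat even $l$ with all blocks observed. The event $\mathcal A=\{K_1^2\|\eta\|^2\le n/8\}$ fails with probability at most $e^{Cp-cn}\le e^{-c'n}$. Revealing its indicator can only increase $q_l$, so we may condition $\eta$ on $\mathcal A$ at this exponentially small cost.

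In the conditioned model, let $Z$ be the density of $Y$ relative to $\gamma$, and let $\langle\cdot\rangle$ average over two posterior draws. By Cauchy–Schwarz and Gaussian integration,

$$
\big(\mathbb E_\gamma Z\langle r^l\rangle\big)^2\le\mathbb E_\gamma Z^2\langle r^{2l}\rangle
=\mathbb E_0\big[r^{2l}e^{\rho\,\eta^\top\eta'}\big],
$$

where $\mathbb E_0$ averages over two independent draws from the conditioned prior. Averaging the exponential over $\eta'$ gives at most

$$
2e^{K_1^2\rho^2\|\eta\|^2/2}\le2e^{n\rho^2/16}\le Ce^{nr^2/8}.
$$

The prior density of $r$ is proportional to $(1-r^2)^{(m-3)/2}$ and is at most $C\sqrt n\,e^{-nr^2/4}$. The right side is therefore at most $C_ln^{-l}$. ∎

For the next claim, let $\mathcal I$ contain one or two block indices. Let $\chi$ be a vector-valued function with $\mathbb E\|\chi(a_{\mathcal I})\|^4\le C$. Suppose $\chi(a_{\mathcal I})$ is orthogonal to all polynomials in $a_{\mathcal I}$ of degree less than $i$, where $i\ge1$.

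**Claim A.2 (Removing one or two blocks).** *Under these conditions, for $l\ge0$ with $l+i\le3$,*

$$
\mathbb E\big\|\mathbb E\{w^{\otimes l}\otimes\chi(a_{\mathcal I})\mid Y\}\big\|^2\le C\{q_{l+i}+n^{-(l+i+1)/2}\}.
$$

Each order of orthogonality thus supplies one further power of the overlap.

*Proof.* Choose a constant $M$ with $\Pr(\|a_{\mathcal I}\|^2>M\log n)\le n^{-4}$, and put $\bar\chi=\chi\,1\{\|a_{\mathcal I}\|^2\le M\log n\}$. Then $\mathbb E\|\chi-\bar\chi\|^2\le Cn^{-2}$, so it suffices to bound the left side for $\bar\chi$.

Let $\nu$ be the posterior of $w$ given the blocks outside $\mathcal I$. Put $L=\prod_{j\in\mathcal I}L_j$ and $F=\bar\chi L$. Given those blocks, $Y_{\mathcal I}$ has density $Z=\int L(Y_{\mathcal I}u)\,d\nu$ relative to $\gamma$. The conditional expectation of interest is

$$
Z^{-1}\int w^{\otimes l}\otimes F(Y_{\mathcal I}u)\,d\nu.
$$

By (7), $Z\ge c^2$. Under $\gamma$, the vectors $Y_{\mathcal I}u$ and $Y_{\mathcal I}u'$ are standard Gaussian with correlation $\rho$. Mehler's formula therefore bounds the expected squared norm by

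$$
C\sum_{t\ge0}c_t\,\mathbb E^-[r^l\rho^t].\tag{10}
$$

Here $c_t$ is the squared norm of the degree-$t$ Hermite component of $F$, and $\mathbb E^-$ refers to the model with the blocks in $\mathcal I$ unobserved.

The Hermite coefficients of $F$ are $\mathbb E\{\bar\chi(a_{\mathcal I})\mathrm{He}_\alpha(a_{\mathcal I})\}/\sqrt{\alpha!}$. Hence $c_t\le C_t$ for every $t$, and orthogonality gives $c_t\le Cn^{-2}$ for $t<i$. Also, (7) gives $\sum_tc_t=\mathbb E(\|\bar\chi\|^2L)\le Cn^{M/2}$.

Now use Claim A.1 and $|\rho-r|\le4/n$ in (10).

- The terms with $t<i$ sum to at most $Cn^{-2}$.
- The term with $t=i$ is at most $C\{q_{l+i}+n^{-(l+i+1)/2}\}$, since $\mathbb E^-r^{l+i}\le q_{l+i}$.
- The terms with $i<t<M+4$ sum to at most $Cn^{-(l+i+1)/2}$.
- Since $|\rho|\le1$, the remaining terms sum to at most $Cn^{M/2}n^{-(M+4)/2}=Cn^{-2}$.

Adding these bounds proves the claim. ∎

**Claim A.3 (Odd moments of the overlap).** *We have $q_1\le Cn^{-1}$ and $q_3\le Cn^{-2}$.*

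This improves Claim A.1 by a factor $n^{-1/2}$, which is needed to reach a linear budget.

*Proof.* The posterior density of $w$ is proportional to $e^{\mathcal H(w)}$, where $\mathcal H(w)=\sum_j\log L_j(Y_ju)$. With $Y$ and $w'$ fixed, Green's identity on the sphere says that $\Delta r^l+\nabla r^l\cdot\nabla\mathcal H$ has posterior mean zero. We have

$$
\Delta r^l=l(l-1)r^{l-2}-l(m+l-2)r^l,\qquad \nabla r^l=lr^{l-1}(w'-rw).
$$

Using $\sqrt{1-\lambda}\,Y_jw=a_j-Y_jv$, we obtain

$$
\begin{aligned}
(m+l-2)q_l={}&(l-1)q_{l-2}+\sum_j\mathbb E[r^{l-1}\psi_j(a_j)^\top a_j']\\
&-\mathbb E[r^lU_1]-\mathbb E[r^{l-1}(1-r)U_2],
\end{aligned}\tag{11}
$$

where $U_1=\sum_j\psi_j(a_j)^\top a_j$ and $U_2=\sum_j\psi_j(a_j)^\top Y_jv$. The term involving $q_{l-2}$ is absent when $l=1$.

Take $l\in\{1,3\}$. The $j$th summand in (11) is the expected inner product of

$$
\mathbb E\{w^{\otimes(l-1)}\otimes\psi_j(a_j)\mid Y\}\quad\text{and}\quad\mathbb E\{w^{\otimes(l-1)}\otimes a_j\mid Y\}.
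$$

Claim A.2 with $i=1$ bounds it by $C\{q_l+n^{-(l+1)/2}\}$.

Next, $\mathbb EU_1=\mathbb E\|\eta\|^2\in[0,Cp]$ and $\operatorname{Var}(U_1)\le Cp$. Since $q_l\ge0$, Claim A.1 gives $-\mathbb E[r^lU_1]\le C\sqrt p\,n^{-l/2}$.

Finally, $Y_jv=\lambda a_j+G_j(v-\lambda u)$. The vector $v-\lambda u$ is orthogonal to $u$ and has squared norm at most $\lambda$. The Gaussian terms are therefore independent of the $a_j$, and $\mathbb EU_2^2\le C(\lambda^2p^2+\lambda p)\le C$. The last term in (11) is at most $Cn^{-(l-1)/2}$.

Together, these estimates give

$$
(m-1-Cp)\,q_l\le(l-1)q_{l-2}+Cn^{-(l-1)/2}.
$$

For small $c_0$, the coefficient on the left is at least $n/2$. Apply this first with $l=1$ and then with $l=3$. ∎

### A.3 Reduction to the rank-one model

Write $a_{jt}$ for column $t$ of $A_j$. A superscript $c$ denotes subtraction of row means. Put $\bar a=A\mathbf 1/n$ and $W=A^cA^{c\top}$, and let $\mathcal G$ be the $\sigma$-field generated by $(\bar a,W)$.

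**Proposition A.4 (One column given the Gram matrix).** *For every $j\ge1$,*

$$
\mathbb E\big\|\mathbb E\{s(a_{01})a_{j1}^\top\mid\mathcal G\}\big\|^2\le Cn^{-2}.
$$

Exchangeability of the columns alone gives $C/n$. The additional factor $1/n$ is what yields Theorem 1.

*Proof.* Let $\eta$ be the first column of $H$, and let $H'$ be $H$ with that column set to zero. With probability at least $1-Ce^{-cn}$,

$$
H'H'^\top\succeq(n/2)I,\qquad\|H'\mathbf 1\|^2\le n^2/4.
$$

This event is independent of the first column of $A$, so its complement contributes at most $Ce^{-cn}$. Condition on a value of $H'$ in the event.

Let $\mathcal E$ be the orthogonal complement of $\mathbf 1$ and the rows of $H'$. Its dimension is at least $n-p-1$. Let $z$ be the component of $\mathbf 1$ orthogonal to the rows of $H'$. The preceding bounds give $\|z\|^2\ge n/2$. Since $H'e_1=0$, we have $z^\top e_1=1$. The projection of $e_1$ onto $\mathcal E^\perp$ is therefore $v=z/\|z\|^2$, and $\|v\|^2\le2/n$.

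Let $Q$ act as an independent Haar orthogonal map on $\mathcal E$ and as the identity on $\mathcal E^\perp$. Put $u=Q^\top e_1$. Since $H'Q=H'$,

$$
Y:=AQ-H'=\eta u^\top+GQ.
$$

This is model (9), and $Yu=Ae_1$. Because $Q\in\mathcal O_n$, the pair $(\bar a,W)$ can be computed from $H'+Y$. By Jensen's inequality, we may therefore condition on $(H',Y)$ in place of $\mathcal G$.

By (8) and independence, $s(a_0)a_j^\top$ is orthogonal to every polynomial in $(a_0,a_j)$ of degree less than three. Claim A.2 with $l=0$ and $i=3$, followed by Claim A.3, gives the result. ∎

### A.4 Proof of Theorem 1

*Upper bound.* Let $B=AO$, and use the subscript $+$ for the stack of blocks $1,\ldots,N$. If $f$ is the density of $A$, then $B$ has the smooth positive density $\bar f(B)=\mathbb E_Of(BO^\top)$.

The orbit of $B_0$ is independent of $B_+$, and $B_0$ is uniform on its orbit when $B_+$ is unobserved. Given $B_+$, its density on the orbit is proportional to $\bar f$. Thus $I(B_0;B_+)$ is the expected relative entropy of this conditional law with respect to the uniform law.

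Every smooth positive probability density $F$ on $SO(n-1)$ satisfies

$$
\int F\log F\le\frac Cn\int F\|\nabla\log F\|^2
$$

for Haar measure and the Frobenius metric (Meckes, 2019, Theorem 5.16). The group $SO(\mathbf 1^\perp)$ acts transitively on each orbit. Hence

$$
I(B_0;B_+)\le\frac Cn\,\mathbb E\Lambda^2,\qquad
\Lambda=\sup_\Xi\,\langle\nabla_{B_0}\log\bar f,\ B_0^c\Xi\rangle,\tag{12}
$$

where $\Xi$ ranges over skew-symmetric matrices with $\Xi\mathbf 1=0$ and $\|\Xi\|\le1$. Note that $\langle MB_0^c,B_0^c\Xi\rangle=0$ for every symmetric $M$.

Let $S$ have columns $s(a_{0t})$. Differentiating the definition of $\bar f$ gives

$$
D:=\nabla_{B_0}\log\bar f+\Sigma_0^{-1}B_0=\mathbb E(SO\mid B).
$$

In particular, $\Lambda\le\|B_0^c\|\,\|D\|$. Let $\mathcal B$ be the event $cnI\preceq W\preceq CnI$. Its complement has probability at most $Ce^{-cn}$, and by Cauchy–Schwarz contributes at most $C$ to $\mathbb E\Lambda^2$.

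Where $W$ is nonsingular, invariance makes $\log\bar f$ a smooth function of $(\bar a,W)$. The chain rule then gives $D^c=M_0B_0^c+M_+B_+^c$ with $M_0$ symmetric. Consequently, $\Lambda\le Cn\|M_+\|$ on $\mathcal B$. Multiplying by $B^{c\top}$ identifies the coefficients:

$$
(M_0,M_+)W=\mathbb E(SA^{c\top}\mid\mathcal G)=:(b_0,b_+).
$$

Here we used that $\mathcal G$ is determined by $B$, and that the law of $B$ given $A$ depends only on $\mathcal G$.

On $\mathcal B$, we have $\|M_0\|\le C(\|b_0\|+\|b_+\|)/n$ and $M_+=(b_+-M_0W_{0+})W_{++}^{-1}$. Since $\|W_{0+}\|_{\rm op}\le Cn$ there,

$$
\Lambda\le C\|b_+\|+Cn^{-1}\|b_0\|\,\|W_{0+}\|.\tag{13}
$$

By exchangeability,

$$
b_+=n\,\mathbb E\{s(a_{01})a_{+1}^\top\mid\mathcal G\}-\mathbb E\{(S\mathbf 1)\bar a_+^\top\mid\mathcal G\}.
$$

The first term has second moment at most $Cp$, by Proposition A.4. The second has second moment at most $\mathbb E\|S\mathbf 1\|^2\,\mathbb E\|\bar a_+\|^2\le Cp$.

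For the last term in (13), independence gives $\mathbb E(\|W_{0+}\|^2\mid A_0)\le Cp\|A_0\|^2$, and (8) gives $\mathbb E\|SA_0^{c\top}\|^4\le Cn^2$. By Jensen and Cauchy–Schwarz,

$$
\mathbb E\|b_0\|^2\|W_{0+}\|^2\le Cp\,\mathbb E\|SA_0^{c\top}\|^2\|A_0\|^2\le Cpn^2.
$$

Therefore $\mathbb E\Lambda^2\le Cp$, and (12) proves (3).

*Lower bound.* Standardize the common law, and let $\kappa\ne0$ be its third moment. Put

$$
V=X_0^c/\|X_0^c\|,\qquad F=N^{-1/2}\sum_{j=1}^N(X_jV^\top)^3.
$$

This statistic is unchanged by a common rotation. It satisfies $\mathbb E(F\mid V)=\sqrt N\kappa\sum_tV_t^3$ and $\operatorname{Var}(F\mid V)\le C$.

The sample skewness $\sqrt n\sum_tV_t^3$ converges to $\kappa$ in $L^2$. Indeed, it is at most $\sqrt n$ in absolute value, and the sample variance is below $1/2$ with exponentially small probability. Under the product of the two marginal laws in (3), $V$ is replaced by an independent uniform unit vector in $\mathbf 1^\perp$. Then $\sum_tV_t^3$ has mean zero and second moment at most $\mathbb E\sum_tV_t^4\le C/n$.

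Thus $F$ has bounded second moments under the joint law $P$ and the product law $Q$, and its means differ by at least $c\sqrt{N/n}$. The inequality

$$
|\mathbb E_PF-\mathbb E_QF|^2\le2(\mathbb E_PF^2+\mathbb E_QF^2)\int(\sqrt{dP}-\sqrt{dQ})^2\le C\,\mathrm{KL}(P\|Q)
$$

completes the proof. ∎

### A.5 Proof of Corollary 2

Put $\mathcal R=(\mathcal DO,XO)$ for an independent Haar $O$. By (1), evaluating the learner at $\mathcal R$ does not change the joint law of $(\theta,X,\widehat\pi)$.

Let $P$ be the law of $(\theta,\mathcal R)$ and $Q$ the law of $(\theta,\mathcal DO,XO'O)$. The matrices $O'O$ and $O$ are independent. Conditioning on all parameters and applying Theorem 1 gives $\mathrm{KL}(P\|Q)\le CN/n$. Pinsker's inequality and (1) now give (4).

Under $Q$, the conditional law of $\theta$ given the data is $\pi(\cdot\mid T)$. The chain rule therefore gives $I(\theta;\mathcal R\mid T)\le CN/n$. Since $\pi(\cdot\mid\mathcal R)$ minimizes logarithmic risk among rules based on $\mathcal R$,

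$$
R_{\rm KL}\ge I(\theta;X)-I(\theta;\mathcal R)=I(\theta;X\mid T)-I(\theta;\mathcal R\mid T).
$$

This proves (5).

For (6), assume $R_p<\infty$ and let $\widehat\mu$ be the mean of $\widehat\pi$. Then

$$
R_p\ge\mathbb E\|\widehat\mu-\mathbb E(\theta\mid X)\|^2
=\mathbb E\|\widehat\mu-\theta\|^2-\mathbb E\operatorname{tr}\operatorname{Cov}(\theta\mid X).\tag{14}
$$

Truncate the squared error at $r^2$ and apply (4). On scrambled data, $\widehat\mu$ is a randomized function of $T$, which gives (6). ∎

## Appendix B: Simulation Budgets for Regular Simulators

Let $m(\theta)$ and $\Omega_\theta$ be the mean and covariance of the features $\phi(x)$. The covariance is nonsingular, and $\nabla m(\theta)=\mathbb E_\theta\phi\dot\ell_\theta^\top$. As $J\to\infty$, the features and constants span a dense subspace of $L^2(P_\theta)$.

Compactness therefore gives a $J$ for which $\nabla m$ has full rank throughout $\Theta$. Such a map separates nearby parameters. Identifiability and compactness give a larger $J$ that also separates all remaining pairs. Thus, for all large $J$,

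$$
\|m(\theta)-m(\vartheta)\|\ge c\|\theta-\vartheta\|.\tag{15}
$$

In particular, the pooled features provide uniformly consistent tests. Put $\Delta_n=n^{-1/2}\sum_t\dot\ell_\theta(x_t)$. The Bernstein–von Mises theorem (van der Vaart, 1998, Theorem 10.1) gives, at every interior $\theta$,

$$
\mathrm{TV}\big\{\pi(\cdot\mid X),\ N(\theta+n^{-1/2}I_\theta^{-1}\Delta_n,\ n^{-1}I_\theta^{-1})\big\}\to0
\quad\text{in probability.}\tag{16}
$$

### B.1 Necessity in Theorem 3(a)

Fix $\theta$ and a coordinate $\tau$ of $\dot\ell_\theta$ that is not a polynomial of degree at most two. Write $X_0=X$ and $S_n=n^{-1/2}\sum_t\tau(x_t)$. Let $\mathcal G$ be generated by the training parameters and all the matrices $X_j\mathbf 1$ and $X_iX_j^\top$.

**Claim B.1 (An unobserved component of the score).** *There are random variables $V_n$ and a constant $\beta\ne0$ such that*

$$
\mathbb E(V_n\mid\mathcal G)=0,\qquad \mathbb EV_nS_n=\beta,\qquad \mathbb EV_n^2\le C(1+N/n).
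$$

By Cauchy–Schwarz, $\mathbb E\operatorname{Var}(S_n\mid\mathcal G)\ge cn/(n+N)$. A fixed fraction of the Fisher information is thus lost whenever $N=O(n)$.

*Proof.* There are $e\in\mathbb R^{d_X}$ and a smooth compactly supported function $\zeta$ with

$$
\int\zeta=0,\qquad\int x\zeta=0,\qquad\beta:=\int\tau\,e^\top\nabla\zeta\ne0.
$$

Otherwise every distributional derivative of $\tau$ would be affine, and $\tau$ would be quadratic. The density $p_\theta$ is smooth and positive. Put $g=\zeta/p_\theta$ and $b(x)=e^\top\operatorname{Cov}_\theta(x)^{-1}(x-\mathbb E_\theta x)$.

For distinct indices $s,t,u$, consider the vector field

$$
\mathcal L_{stu}=\sum_{j=0}^N\big\{(x_{jt}-x_{ju})^\top\nabla_{js}+(x_{ju}-x_{js})^\top\nabla_{jt}+(x_{js}-x_{jt})^\top\nabla_{ju}\big\}.
$$

It generates a common rotation in $\mathcal O_n$, so its flow preserves Lebesgue measure and $\mathcal G$. Let $F$ be the joint density of the datasets given their parameters. Then

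$$
V_{stu}=F^{-1}\mathcal L_{stu}\{g(x_s)b(x_t)F\}
$$

is integrable and has conditional mean zero given $\mathcal G$. Define

$$
V_n=\frac1{\sqrt n\,(n-1)(n-2)}\sum_{s,t,u\ \text{distinct}}V_{stu}.
$$

The function $FV_{stu}$ is a divergence. Integrating out all other observations gives

$$
\mathbb E(V_{stu}\mid x_s)=e^\top\nabla\zeta(x_s)/p_\theta(x_s).
$$

The conditional mean given any other single test observation is zero, because $\mathbb Eg=\mathbb Eb=0$ and $\mathbb E\,xg(x)=0$. Hence $\mathbb EV_nS_n=\beta$.

The terms with $j=0$ contribute $\sqrt n$ times a centered U-statistic with a square-integrable kernel. Their variance is bounded. Training dataset $j$ contributes

$$
\frac1{\sqrt n\,(n-1)(n-2)}\sum_{s\ne t}g(x_s)b(x_t)\,c_{jst}.
$$

Here $c_{jst}$ is a centered function of training pair $j$. It is a sum of $n-2$ terms with bounded second moments, so $\mathbb Ec_{jst}^2\le Cn^2$. Terms with different $j$ are orthogonal, as are terms with different unordered pairs $\{s,t\}$. The total variance of the training contributions is therefore at most $CN/n$. ∎

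Suppose that $R_{\rm TV}\to0$ or $nR_p\to0$, while $N=O(n)$ along a subsequence. Evaluate the learner at Haar-rotated data. Given $\theta$ and $\mathcal G$, its output is then independent of the unrotated datasets.

Let $\widetilde\theta$ be the vector of marginal medians of this output. Either form of convergence, together with (16), gives $\sqrt nI_\theta(\widetilde\theta-\theta)-\Delta_n\to0$ in probability. Along a further subsequence, this holds conditionally on almost every $\theta$. Fix such a $\theta$ with a nonquadratic score coordinate $\tau$, and let $\widehat S_n$ be the corresponding coordinate of $\sqrt nI_\theta(\widetilde\theta-\theta)$.

Write $[\cdot]_L$ for clipping to $[-L,L]$. Claim B.1 gives $\mathbb EV_n[\widehat S_n]_L=0$, and so

$$
|\beta|\le C\limsup_n\|S_n-[\widehat S_n]_L\|_{L^2}=C\limsup_n\|S_n-[S_n]_L\|_{L^2}.
$$

The variables $S_n^2$ are uniformly integrable, by the central limit theorem and constancy of their means. Letting $L\to\infty$ contradicts $\beta\ne0$. ∎

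### B.2 Posterior recovery from approximate coordinates

We prove a version of Theorem 3(b) that tolerates errors in the coordinates. Let $R=R_n$ be deterministic matrices with

$$
R\mathbf 1=R^\top\mathbf 1=\mathbf 1,\qquad\|R\|_{\rm op}\le1,\qquad\|R-\Pi\|^2=o(n)\tag{17}
$$

for some permutation matrices $\Pi=\Pi_n$.

**Proposition B.2 (Stability of the pooled learner).** *If $N\ge n^\nu$ and Algorithm 1 is applied to $XR$ and $X_iR$, then $\lim_{J\to\infty}\limsup_{n\to\infty}R_{\rm TV}=0$.*

Taking $R=I$ proves Theorem 3(b). For other $R$, the regression step learns the bias caused by the coordinate errors.

*Proof.* Fix $J$ satisfying (15). Pooling is invariant under permutations, so assume $\Pi=I$. Put $m_R(\theta)=\mathbb E_\theta h(XR)$. Since $\mathbf 1^\top(R-I)=0$,

$$
\mathbb E_\theta\|XR-X\|^2\le C\|R-I\|^2=o(n).\tag{18}
$$

It follows that $m_R\to m$ uniformly and that $\widehat\Omega(XR)\to\Omega_\theta$ in probability.

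Each column $w$ of $R$ has $\sum_sw_s=1$ and $\|w\|\le1$. If $\chi_\theta$ is the characteristic function of $x-\mathbb E_\theta x$, then

$$
\mathbb E_\theta e^{i\xi^\top Xw}=e^{i\xi^\top\mathbb E_\theta x}\prod_s\chi_\theta(w_s\xi).
$$

Each factor has modulus at most one. Since $\chi_\theta(0)=1$ and $\nabla\chi_\theta(0)=0$, every $\theta$-derivative of $\chi_\theta(w_s\xi)$ is $O(w_s^2)$. By Leibniz's rule, every derivative of $m_R$ is bounded uniformly in $n$. Thus $m_R\to m$ in $C^1$, and (15) holds for $m_R$ with a smaller constant.

A law supported in a ball of radius $K$, convolved with $N(0,\sigma^2I)$, satisfies $\operatorname{Var}(F)\le C\,\mathbb E\|\nabla F\|^2$ with $C$ depending only on $K$ and $\sigma$ (Bardet et al., 2018). This inequality tensorizes, so each coordinate of $h(XR)$ has variance at most $C/n$. For one feature $\phi_a$, the gradient of $n\{h_a(XR)-h_a(X)\}$ is

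$$
\{\nabla\phi_a(XR)-\nabla\phi_a(X)\}R^\top+\nabla\phi_a(X)(R-I)^\top,
$$

with $\nabla\phi_a$ applied to each column. Both terms have second moment $o(n)$, by (18) and $(R-I)\mathbf 1=0$. Therefore

$$
\sqrt n\{h(XR)-m_R(\theta)\}=Z_n+o_P(1),\qquad Z_n=n^{-1/2}\sum_t\{\phi(x_t)-m(\theta)\}.\tag{19}
$$

Consider next the regression. There are $O(n^{\nu/4})$ boxes. By Chebyshev's inequality and a union bound, with probability tending to one each box contains at least $cn^{3\nu/4}$ parameters and has a well-conditioned design matrix of rescaled monomials. On this event, Taylor's theorem bounds the bias uniformly by $Cn^{-1/2-\nu/(4d)}$. The squared supremum of the noise term has conditional mean at most $Cn^{\nu/4}n^{-1-3\nu/4}$. Hence $\sup\|\widehat m-m_R\|=o_P(n^{-1/2})$. Differentiating within a box costs a factor $O(n^{\nu/(4d)})$, so $\nabla\widehat m\to\nabla m$ uniformly in probability.

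These bounds and (15) give $\widehat\theta-\theta=O_P(n^{-1/2})$. At an interior $\theta$, uniformly over bounded $z$,

$$
\sqrt n\{h(XR)-\widehat m(\theta+z/\sqrt n)\}=Z_n-\nabla m(\theta)z+o_P(1).
$$

Minimizing the limiting quadratic form yields

$$
\sqrt n(\widehat\theta-\theta)=I_J^{-1}n^{-1/2}\sum_t\dot\ell_J(x_t)+o_P(1),\qquad \widehat I=I_J+o_P(1).
$$

Here $\dot\ell_J=\nabla m^\top\Omega_\theta^{-1}(\phi-m)$ is the projection of the score onto the centered features, and $I_J$ is its covariance. As $J\to\infty$, $\dot\ell_J\to\dot\ell_\theta$ in $L^2(P_\theta)$. Comparison with (16) proves the assertion at each interior $\theta$. Bounded convergence over the prior completes the proof. ∎

### B.3 Sufficiency in Theorem 3(a)

Assume $N/n\to\infty$ and split the simulations into three parts of size $N'=\lfloor N/3\rfloor$. We use the first two to construct a matrix satisfying (17), by a cumulant contrast of the kind used in independent component analysis (Comon, 1994).

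Some $P_\theta$ is not Gaussian, since otherwise every score would be quadratic. Choose $e$ such that $e^\top x$ is non-Gaussian under that law. Let $l\ge3$ be the smallest order at which the standardized cumulant $\kappa(\theta)$ of $e^\top x$ is not identically zero. By continuity, $\bar\kappa=\mathbb E\kappa(\theta)^2>0$.

Let $Z_i$ be the row $e^\top X_i$, standardized by its mean and variance under $P_{\theta_i}$. For a unit vector $w$, the Hermite generating function gives

$$
\begin{aligned}
\mathbb E\{\mathrm{He}_l(Z_iw)\mid\theta_i\}&=\kappa(\theta_i)\sum_sw_s^l,\\
\mathbb E\{\mathrm{He}_{l-1}(Z_iw)\,Z_i\mathbf 1\mid\theta_i\}&=\kappa(\theta_i)\sum_sw_s^{l-1}.
\end{aligned}\tag{20}
$$

*Finding the axes.* On the first part, define

$$
\widehat F(w)=\frac1{N'}\sum_i\kappa(\theta_i)\,\mathrm{He}_l([Z_iw]_L).
$$

The summands are $CL^{l-1}$-Lipschitz in $Z_iw$. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) give

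$$
\mathbb E\sup_{\|w\|=1}|\widehat F(w)-\mathbb E\widehat F(w)|\le CL^{l-1}\sqrt{n/N'}.
$$

Sub-Gaussian tails make the clipping bias vanish uniformly as $L\to\infty$. If $L$ increases slowly enough, $\widehat F(w)=\bar\kappa\sum_sw_s^l+o_P(1)$ uniformly in $w$.

Let $Q$ maximize $\sum_t\widehat F(Qe_t)$ over all orthogonal matrices. Comparison with the identity gives $n^{-1}\sum_{s,t}Q_{st}^l\to1$ in probability. For each column, $\sum_sQ_{st}^l\le\max_sQ_{st}^{l-2}$. Thus all but $o_P(n)$ columns have an entry of modulus $1-o(1)$, which is positive if $l$ is odd. These entries lie in distinct rows. It follows that $\|QD-\Pi\|^2=o_P(n)$ for a permutation matrix $\Pi$ and a diagonal sign matrix $D$, with $D=I$ when $l$ is odd.

*Finding the signs.* If $l$ is odd, put $\widehat D=I$. Otherwise, use the second part and let $\widehat D_{tt}$ be the sign of

$$
\frac1{N'}\sum_i\kappa(\theta_i)\,\mathrm{He}_{l-1}(Z_iQe_t)\,Z_i\mathbf 1.
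$$

Given $Q$, this variable has variance $O(n/N')$. By (20), its mean is $\bar\kappa D_{tt}+o(1)$ for the columns just identified. Chebyshev's inequality shows that only $o_P(n)$ signs are wrong. Hence $\|Q\widehat D-\Pi\|^2=o_P(n)$.

*Learning the posterior.* Put $P=I-\mathbf 1\mathbf 1^\top/n$ and $R=I-P+PQ\widehat DP$. Then $R-\Pi=P(Q\widehat D-\Pi)P$, so (17) holds in probability. Apply Algorithm 1, with $\nu=1$, to $XR$ and the third part of the simulations multiplied by $R$. Conditioning on $R$ and using Proposition B.2 gives $R_{\rm TV}\to0$ when $J$ increases slowly enough.

If the data are rotated by $O\in\mathcal O_n$, the maximizers become $O^\top Q$ and the corresponding matrix $R$ becomes $O^\top R$. The matrices $XR$ and $X_iR$ are unchanged. The analysis holds for every choice of maximizer, so we may first apply an independent Haar rotation and then break ties measurably. The resulting procedure satisfies (1). ∎

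## Appendix C: Proof of Proposition 4.1

Condition on the training data. Let $P$ project onto the span of $\mathbf 1$ and the training series, so that $\operatorname{rank}P\le N+1$. Rotations fixing this span leave the training data unchanged. By (1), the law of the output depends on $X$ only through $(XP,\|X(I-P)\|)$.

Rescale so that $\sigma^2=2$, and split the noise into two independent standard parts. Fix signals $y,y'$, and put $a=\|y(I-P)\|$ and $a'=\|y'(I-P)\|$. After the first part of the noise is added, their residual lengths can be coupled as $\{(a+g)^2+\chi^2\}^{1/2}$ and $\{(a'+g)^2+\chi^2\}^{1/2}$. Here $g$ is standard Gaussian, and $\chi^2$ is an independent chi-squared variable with at least $n/2$ degrees of freedom.

The residuals may be aligned, since only their lengths are observed. Adding the second part of the noise bounds total variation by Euclidean distance. The two laws of the statistic therefore differ by at most

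$$
\|(y-y')P\|+Cn^{-1/2}\big(|a^2-a'^2|+|a-a'|\big).
$$

Take $(y,y')=(Y_\theta,Y_\vartheta)$ and $\delta=|\theta-\vartheta|$. The assumptions give

$$
\mathbb E\|(y-y')P\|\le C\sqrt N\delta,\qquad
\mathbb E|a-a'|\le C\sqrt n\,\delta,\qquad
\mathbb E|a^2-a'^2|\le C(\sqrt n+N)\delta.
$$

The output laws at $\theta$ and $\vartheta$ are thus within $C\sqrt N\delta$ in total variation. Choose $\delta=c/\sqrt N$ so that this is at most $1/2$. The mean squared errors of any estimator at $\theta$ and $\theta+\delta$ then sum to at least $\delta^2/8$. Integrating over the prior and applying (14) proves the proposition. ∎
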